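# The Limits of Periodicity for Myopic Best Response Against Hedge: From Three Actions to Four

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that one player of a repeated zero-sum game runs Hedge with a constant learning rate, while the other takes the myopic best response and breaks ties by the smallest index. Guo and Mu proved that the play enters a cycle in integer $2\times2$ games. We determine the sizes of games to which this conclusion extends. In a rational game, the responder's action sequence is eventually periodic at every rate if Hedge has at most three actions, and at all sufficiently small rates if the responder has at most three. In contrast, we give a $4\times4$ game with entries in $\{-2,\dots,2\}$ in which it is not eventually periodic at any rate $\eta\le1/4$. For every computable rate, eventual periodicity is even undecidable for rational games in which Hedge has four actions and the responder has arbitrarily many. When Hedge has six actions, a fixed integer game can cycle at all small rates and yet take longer than any prescribed computable function of $1/\eta$ to do so.

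**Key Words:** Dynamic games, Hedge algorithm, Myopic best response, Periodicity, Undecidability

## 1 Introduction

Learning algorithms now take part in many repeated interactions, and an opponent who knows the algorithm can predict its next move. The simplest use of this knowledge is to best respond at every stage. The resulting system is deterministic, and it is natural to ask whether its play settles into a pattern.

For the Hedge algorithm, the known answers are mostly positive. Guo and Mu [6, 7] studied integer $2\times2$ zero-sum games repeated for $T$ stages with a learning rate of order $T^{-1/2}$. They proved that this *Hedge-myopic system* is periodic after $o(T)$ stages. Guo, Mu and Yang [8] proved eventual periodicity at small rates for rational $n\times n$ games that have a unique interior equilibrium and satisfy a nonsingularity condition. They also gave two examples without a cycle. One has an irrational payoff. In the other, one weight of Hedge keeps decreasing, so the mixed strategies never repeat. Neither example shows that the *actions* can fail to cycle in a rational game.

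Complicated behavior is known for related dynamics. Wang [12] showed that AdaBoost, whose step size is adaptive, need not converge to a cycle. Moon [10] showed that zero-sum fictitious play need not converge to a point. Andrade, Frongillo and Piliouras [2] embedded a universal Turing machine in replicator dynamics. Hirota [9] obtained noncomputable basin probabilities in bimatrix games where both players use multiplicative weights, by storing counters in logarithms of probability ratios. We store counters in the same way. In our setting, however, the game must be zero-sum, Hedge starts from the uniform strategy, and the responder has no memory.

In this paper, we prove three results on $n\times m$ games, where $n$ is the number of actions of Hedge.

1. In a rational game, the actions are eventually periodic at every rate if $n\le3$, and at all sufficiently small rates if $m\le3$ (Theorem 2). No assumption on the equilibria is needed.
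2. In an explicit integer $4\times4$ game, the actions are not eventually periodic at any rate $\eta\le1/4$ (Theorem 4). At the standard rate for $T$ stages, transient and period must add up to at least $T/4-o(T)$.
3. At every computable rate, eventual periodicity is undecidable for rational games with $n=4$ and unrestricted $m$ (Theorem 8). With $n=5$, the reduction gives an integer matrix that works at all small rates at once. With $n=6$, the transient of a fixed integer game can exceed any prescribed computable function of $1/\eta$.

Thus periodicity at small rates holds for all rational $n\times m$ games exactly when $\min(n,m)\le3$.

Section 2 states the problem and Section 3 collects the tools. Sections 4, 5 and 6 prove the three results in turn. Section 7 lists what remains open.

## 2 Problem Formulation

Player X has $n$ actions and player Y has $m$ actions. The entry $a_{ij}$ of the matrix $A$ is the loss of X and the payoff of Y. Let $j_t$ be the action of Y at stage $t\ge1$. The *state* is the vector of cumulative losses
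$$L_t=\sum_{\tau<t}Ae_{j_\tau}.$$
Player X runs Hedge with a constant rate $\eta>0$, and player Y takes the myopic best response:
$$x_{i,t}=\frac{e^{-\eta L_{i,t}}}{Z_t},\qquad Z_t=\sum_ie^{-\eta L_{i,t}},\qquad j_t=\min\,\arg\max_j\,(x_t^TA)_j. \tag{1}$$
Ties go to the smallest index, as in [6, 8]. For fixed $\eta$ these rules define an infinite sequence, and a game of $T$ stages is an initial segment of it.

We call the system *eventually periodic* if there are $T_s,p\ge1$ such that $j_{t+p}=j_t$ for all $t\ge T_s$. We use actions in this definition because $x_t$ can fail to repeat for the trivial reason that a weight tends to zero. If $(x_t)$ is eventually periodic, then so is $(j_t)$. Hence our aperiodic systems are aperiodic in both senses.

Below, $\mathbf 1$ is the all-ones vector, and $R\ge1$ bounds the absolute values of the entries of $A$ and of their differences.

## 3 Method: Comparing Actions Through the State

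Put $q=e^{-\eta}$. For each difference $\delta$ of two columns of $A$, let
$$f_\delta(L)=\sum_i\delta_iq^{L_i}.$$
The action $j_t$ is determined by the signs of the finitely many numbers $f_\delta(L_t)$. In particular, the system is eventually periodic as soon as the states at two different stages differ by a multiple of $\mathbf 1$.

The following operations do not change the action sequence:

- adding one constant to all entries of $A$;
- replacing $(A,\eta)$ by $(\lambda A,\eta/\lambda)$ with $\lambda>0$;
- inserting or deleting a constant row;
- appending a copy of the last column.

We also need a bound on the state. Its proof starts from the relative entropy argument of Freund and Schapire [5], which is used in [8] for interior equilibria.

**Lemma 1.** *Let $A$ have value $0$, and let $\eta$ be sufficiently small. Then every coordinate of $L_t$ is bounded below as $t\to\infty$, and at least one coordinate is bounded.*

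*Proof.* Let $F(x)=\max_j(x^TA)_j\ge0$, and let $X^*=\{x:F(x)=0\}$ be the set of optimal strategies of X. Call column $j$ *slack* if $(x^TA)_j<0$ for some $x\in X^*$. By averaging, there are $x^\circ\in X^*$ and $\kappa>0$ with $(x^{\circ T}A)_j\le-\kappa$ for every slack $j$.

The relative entropy satisfies
$$\mathrm{KL}(x\|x_t)=\sum_ix_i\ln x_i+\eta\langle x,L_t\rangle+\ln Z_t. \tag{2}$$
Let $D_t$ be its minimum over $x\in X^*$, attained at $\hat x_t$. Hoeffding's lemma [3, Lemma A.1] gives $\ln(Z_{t+1}/Z_t)\le-\eta F(x_t)+\eta^2R^2/2$. Since $\hat x_t^TA\le0$, we obtain
$$D_{t+1}\le D_t-\eta F(x_t)+\eta^2R^2/2 .$$

Put $\epsilon=(\kappa/(8R))^2$. The strategies $x'$ with $\mathrm{KL}(x\|x')<\epsilon$ for some $x\in X^*$ form an open neighborhood of $X^*$ in the simplex. By compactness, $F\ge c>0$ outside it. For small $\eta$, therefore, $D_t$ falls by at least $\eta c/2$ whenever $D_t\ge\epsilon$, and it never rises by more than $\epsilon$ in one stage. So $D_t<2\epsilon$ for all large $t$.

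Pinsker's inequality $\|x-x'\|_1^2\le2\,\mathrm{KL}(x\|x')$ [4] then gives $\|\hat x_t-x_t\|_1\le\kappa/(4R)$. For small $\eta$ we also have $\|x_{t+1}-x_t\|_1\le\kappa/(4R)$. Hence, for large $t$,
$$(\hat x_{t+1}^TA)_{j_t}\ge F(x_t)-\kappa/2\ge-\kappa/2 .$$

Now consider $G_t=\mathrm{KL}(x^\circ\|x_t)-D_t\ge0$. From (2) and $D_t\le\mathrm{KL}(\hat x_{t+1}\|x_t)$,
$$G_{t+1}-G_t\le\eta\,\big((x^\circ-\hat x_{t+1})^TA\big)_{j_t}.$$
The right side is $0$ if $j_t$ is not slack. It is at most $-\eta\kappa/2$ if $j_t$ is slack and $t$ is large. Thus slack columns are played finitely often, and $\langle x,L_t\rangle$ is bounded uniformly in $t$ and $x\in X^*$.

Taking $x=\hat x_t$ in (2) shows that $Z_t$ is bounded, so every coordinate of $L_t$ is bounded below. Since $\langle x^\circ,L_t\rangle\le0$, the coordinates in the support of $x^\circ$ are also bounded above. □

## 4 Periodicity When One Player Has Three Actions

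**Theorem 2.** *Let $A$ be a rational $n\times m$ matrix.*

*(i) If $n\le3$, the system is eventually periodic for every $\eta>0$.*

*(ii) If $m\le3$, the system is eventually periodic for all sufficiently small $\eta>0$.*

### 4.1 Three actions for player X

By Section 3, we may assume that $A$ is an integer matrix with $n=3$. In this subsection $(i,j,k)$ denotes an ordering of the three rows. For $D>0$, define
$$F_k=\{L:L_k+D\le\min(L_i,L_j)\},\qquad E_k=\{L:L_k-D\ge\max(L_i,L_j)\},$$
$$C_{ijk}=F_i\cap E_k=\{L:L_j-L_i\ge D,\ L_k-L_j\ge D\}.$$

**Lemma 3.** *For large $D$, the following hold at integer states.*

*(a) On each of $F_k$ and $E_k$, the best response is a function of $L_i-L_j$.*

*(b) On $C_{ijk}$, the best response is one fixed column $c$, and $c_i$ is the largest entry of row $i$.*

*Proof.* Take $2Rq^D<1$. On $C_{ijk}$, the sign of $f_\delta$ is that of the first nonzero number among $\delta_i,\delta_j,\delta_k$. This gives (b).

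Put $g=\delta_iq^{L_i}+\delta_jq^{L_j}$. Its sign depends only on $L_i-L_j$. On $F_k$, the sign of $f_\delta$ is that of $\delta_k$ if $\delta_k\ne0$, and that of $g$ otherwise.

For $E_k$, note that $|g|/q^{\max(L_i,L_j)}$ is a function of the integer $L_i-L_j$. In each direction it is constant or tends to infinity, so its nonzero values have a positive lower bound. Take $Rq^D$ below this bound for all $\delta$. Then on $E_k$ the sign of $f_\delta$ is that of $g$ if $g\ne0$, and that of $\delta_k$ otherwise. □

*Proof of Theorem 2(i).* If $\max_iL_{i,t}-\min_iL_{i,t}$ does not tend to infinity, two states differ by a multiple of $\mathbf 1$ and we are done. So assume that it is at least $2D+2R$ from some stage on. The state then always lies in one of the six sets, which we arrange in the hexagon
$$F_1-E_2-F_3-E_1-F_2-E_3-F_1 .$$
We keep track of a set containing the state, and change it only when the state leaves it.

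Suppose that $L_t\in F_i$ and $L_{t+1}\notin F_i$, with $L_{j,t}\le L_{k,t}$. Then $L_{j,t}-L_{i,t}<D+R$, so
$$L_{k,t}-L_{j,t}>D+R. \tag{3}$$
Hence $L_t\in C_{ijk}$ and $L_{t+1}\in E_k$, and we move to $E_k$. In this step $L_j-L_i$ falls below $D$, so the column $c$ of $C_{ijk}$ has $c_j<c_i$.

Suppose instead that $L_t\in E_k$ and $L_{t+1}\notin E_k$, with $L_{i,t}\le L_{j,t}$. In the same way,
$$L_{j,t}-L_{i,t}>D+R. \tag{4}$$
Hence $L_t\in C_{ijk}$ and $L_{t+1}\in F_i$, and we move to $F_i$. In this step $L_k-L_j$ falls below $D$, so $c_k<c_j$.

*This walk never turns back.* After a move $F_i\to E_k$, the difference $L_j-L_i$ is below $D$. While the state is in $E_k$, this difference decreases whenever it is at least $D$. So it stays below $D+R$, and (4) excludes the move $E_k\to F_i$. The same argument with $L_k-L_j$ and (3) shows that a move $E_k\to F_i$ is not reversed.

*The walk cannot keep going around the hexagon.* Let $r_i$ be the largest entry of row $i$, and number the rows so that $r_1$ is the smallest of these. An infinite walk that never turns back contains consecutive moves $F_1\to E_k\to F_j$ with $\{j,k\}=\{2,3\}$. On entering $E_k$ we have $L_1-L_j\le R-D$. Whenever the state is in $E_k$ and $L_1-L_j\ge D$, it lies in $C_{j1k}$, whose column satisfies
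$$c_1\le r_1\le r_j=c_j.$$
So $L_1-L_j$ stays below $D+R$, and (4) excludes the move to $F_j$.

Therefore the state eventually stays in one set $F_k$ or $E_k$. There the integer $L_{i,t}-L_{j,t}$ determines the action and its own next value. If a value repeats, the system is eventually periodic. Otherwise this integer tends to $+\infty$ or to $-\infty$, and the action is eventually constant by Lemma 3(b). □

### 4.2 Three actions for player Y

*Proof of Theorem 2(ii).* The claim is trivial if all rows are constant. Otherwise, by Section 3, we may assume that $A$ is an integer matrix with three columns, no constant row, and value $0$. Here we use that a rational game has a rational value. Let $\eta$ be small enough for Lemma 1.

Take a row whose cumulative loss is bounded, and divide it by the greatest common divisor of its entries to get $a\in\mathbb Z^3$. Then $S_t=\sum_{\tau<t}a_{j_\tau}$ takes values in a finite set. Choose $h$ so that $a,\mathbf 1,e_h$ form a basis. Let $z_t$ count the plays of column $h$ before stage $t$, and put $\zeta_t=z_t/t$.

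Write row $i$ as $\lambda_ia+\mu_i\mathbf 1+\nu_ie_h$, with rational coefficients. Then
$$L_{i,t}=\lambda_iS_t-\mu_i+t\,\omega_i(\zeta_t),\qquad\omega_i(\zeta)=\mu_i+\nu_i\zeta. \tag{5}$$
The zero line occurs among the lines $\omega_i$, and it belongs exactly to the rows that are multiples of $a$. Call $\zeta$ *critical* if two distinct lines meet there. The critical points are rational and finite in number.

*Step 1: away from critical points.* Let $J$ be a compact interval without critical points that contains $\zeta_t$ for infinitely many $t$. Grouping the rows by their lines gives
$$f_\delta(L_t)=\sum_\omega q^{t\omega(\zeta_t)}H_{\delta,\omega}(S_t).$$
On $J$ the lines have a fixed order with positive gaps. So, for large $t$ with $\zeta_t\in J$, the sign of $f_\delta(L_t)$ is that of the first nonzero coefficient in increasing order of the lines. Thus $j_t=\varphi(S_t)$ for a fixed map $\varphi$.

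By Lemma 1, no line is negative on $J$, so the zero line comes first. In the comparison of columns $j$ and $j'$, its coefficient is
$$(a_j-a_{j'})\sum_{i:\,\omega_i=0}\lambda_iq^{\lambda_iS}.$$
The sum is strictly decreasing in $S$. Write $a_+$ and $a_-$ for the largest and smallest entries of $a$. Then there is $S^*\in[-\infty,\infty]$ such that
$$a_{\varphi(S)}=a_+\ \text{ for }S<S^*,\qquad a_{\varphi(S)}=a_-\ \text{ for }S>S^*. \tag{6}$$

*Step 2: $\zeta_t$ converges.* Suppose that it does not. Since $|\zeta_{t+1}-\zeta_t|\le1/t$, some interval $J=[\alpha,\beta]$ as in Step 1, with $\alpha<\beta$, is crossed infinitely often in both directions. The durations of the crossings tend to infinity.

During a late crossing, $S_t$ enters a cycle of the map $S\mapsto S+a_{\varphi(S)}$ within a bounded number of stages. Let $\rho$ be the frequency of column $h$ on that cycle. An upward crossing from stage $t_1$ to stage $t_2$ satisfies
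$$\beta t_2-\alpha t_1=\rho(t_2-t_1)+O(1),$$
that is, $(\rho-\beta)(t_2-t_1)=(\beta-\alpha)t_1+O(1)$. So $\rho>\beta$ on late upward crossings, and likewise $\rho<\alpha$ on late downward crossings. Hence two cycles with different frequencies are traversed at arbitrarily late stages. We rule this out in three cases.

- Suppose that $a_-\ge0$ or $a_+\le0$. Then $S_t$ is monotone and bounded, hence eventually constant.
- Suppose that $a_-<0<a_+$ and $\gcd(a_-,a_+)=1$. Since a cycle exists, $S^*$ is finite. Consider the map that adds $a_+$ when $S<S^*$ and $a_-$ when $S\ge S^*$, which is the map studied in [6]. It drives every integer into $[S^*+a_-,S^*+a_+)$. There it acts as addition of $a_+$ modulo $a_+-a_-$, which is a single cycle. So each of its orbits meets $\lceil S^*\rceil$. By (6), our map agrees with it except possibly at $\lceil S^*\rceil$. Thus every cycle of our map contains $\lceil S^*\rceil$, and there is only one cycle.
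- Suppose that $a_-<0<a_+$ and $g=\gcd(a_-,a_+)>1$. The remaining entry of $a$ is not divisible by $g$. By (6), its column can be played only at $S=S^*$, hence at most once on a cycle. The increments on a cycle sum to zero, so reduction modulo $g$ shows that it is not played at all. Every cycle therefore uses the other two columns in the same proportion.

*Step 3: conclusion.* Let $\zeta=\lim\zeta_t$. If $\zeta$ is not critical, Step 1 gives $j_t=\varphi(S_t)$ for all large $t$, and we are done.

If $\zeta$ is critical, it is rational. Then $d_t=z_t-\zeta t$ lies in a fixed lattice in $\mathbb R$, and $d_t=o(t)$. Group the rows in (5) by the number $w=\omega_i(\zeta)$:
$$f_\delta(L_t)=\sum_wq^{tw}H_{\delta,w}(S_t,d_t).$$
Each $H_{\delta,w}(S,\cdot)$ is a finite linear combination of exponentials. Unless it vanishes identically, it is asymptotic to a nonzero multiple of one exponential at each end of the line. So its sign is constant near each end. Moreover, its nonzero values on the lattice have absolute value between $C^{-1}e^{-C|d|}$ and $Ce^{C|d|}$, for some constant $C$.

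Since $d_t=o(t)$, the sign of $f_\delta(L_t)$ for large $t$ is that of the first nonzero coefficient in increasing order of $w$. Thus the pair $(S_t,d_t)$ determines the action and its own next value. If the pair repeats, we are done. Otherwise $d_t$ tends to $+\infty$ or to $-\infty$. Then $S_t$ alone eventually determines the action, and it has finitely many values. □

## 5 A $4\times4$ Game Without a Cycle

Let the actions of Y be called $\mathsf H,\mathsf J,\mathsf P,\mathsf M$, in this order, and let
$$A=\begin{pmatrix}0&1&2&-2\\0&-1&-2&2\\1&2&1&1\\2&1&-1&-1\end{pmatrix}. \tag{7}$$

**Theorem 4.** *In the game (7), let $0<\eta\le1/4$. The following hold however ties between best actions are broken.*

*(i) The system is not eventually periodic.*

*(ii) The empirical frequency of $\mathsf H$ has lower limit $1/3$ and upper limit $2/3$.*

*(iii) Let $\eta=\eta(T)$ satisfy $\eta^{-1}\ln\eta^{-1}=o(T)$, as it does for $\eta=\Theta(T^{-1/2})$. If $j_{t+p}=j_t$ for all $T_s\le t\le T-p$, then $T_s+p\ge T/4-o(T)$.*

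The proof takes two lemmas. Write $L_t=(s_t,-s_t,u_t,w_t)$ and put
$$\alpha=e^{-\eta u},\qquad\beta=e^{-\eta w},\qquad h=2\sinh(\eta s).$$
Up to a common positive factor and a common additive term, the payoffs are
$$\mathsf H:\ 2\beta,\qquad\mathsf J:\ -h+\alpha+\beta,\qquad\mathsf P:\ -2h-\beta,\qquad\mathsf M:\ 2h-\beta. \tag{8}$$

Let $\sigma=\sinh\eta$ and $w^*=\eta^{-1}\ln(1/\sigma)$. For $\eta\le1/4$ we have
$$\sigma<1/2,\qquad e^\eta<4/3,\qquad 5\le w^*\le\eta^{-1}\ln\eta^{-1}.$$
Call a stage $t$ *late* if $t\ge w^*+1$. Since $u_t\ge t-1$, we have $\alpha\le\sigma$ at late stages.

**Lemma 5.** *The following rules hold at late stages.*

*(a) At $s=0$, player Y takes $\mathsf H$ if $w<u$, takes $\mathsf J$ if $w>u$, and takes one of these two if $w=u$.*

*(b) At $s>0$, the action is $\mathsf H$ or $\mathsf M$. At $s<0$, it is not $\mathsf M$. At $s\ne0$, it can be $\mathsf H$ only if $w<w^*$.*

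*(c) From a state with $s=1$ and $w>w^*-1$, the play continues with $(\mathsf{MP})^l\,\mathsf{MJ}$ for some $l\ge0$. At the stage of the final $\mathsf J$ we have $w^*-2<w\le2w^*$.*

*(d) Taking $\mathsf P$ at $s=-1$ leads to a state as in (c).*

*Proof.* Rule (a) is (8) with $h=0$.

If $s\ne0$, then $|h|\ge2\sigma>\alpha$. So for $s>0$, action $\mathsf H$ beats $\mathsf J$ and $\mathsf M$ beats $\mathsf P$. For $s<0$, action $\mathsf P$ beats $\mathsf M$. In both cases $\mathsf H$ requires $3\beta\ge2|h|\ge4\sigma$, which implies $w<w^*$. This proves (b).

At $s=-1$, the payoff of $\mathsf J$ minus that of $\mathsf P$ is $\alpha+2\beta-2\sigma$. So $\mathsf P$ requires $\beta<\sigma$, that is, $w>w^*$. This proves (d). Similarly, $\mathsf J$ requires $\beta\ge\sigma/2\ge\sigma^2$, and hence $w\le2w^*$.

In the situation of (c) we have $\beta<e^\eta\sigma<4\sigma/3$, so $\mathsf M$ is played. At the next stage $s=-1$ and $w>w^*-2$. Then $\beta<2\sigma$, so $\mathsf J$ beats $\mathsf H$. Either $\mathsf J$ is played, or $\mathsf P$ restores the situation of (c) with $w$ smaller by $2$. The latter can happen only finitely often. □

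Call a play of $\mathsf J$ at $s=0$ a *departure*, and a play of $\mathsf J$ at $s=-1$ an *arrival*.

**Lemma 6.** *For every late stage $t$, there is a departure in $[t,45t]$.*

*Proof.* At every stage $\tau$, each of $|s_\tau|$, $w_\tau$ and $u_\tau-w_\tau$ is at most $2(\tau-1)$, and $w_\tau\ge-(\tau-1)$.

Let $t'\ge t$ be the first stage at which $s=0$ or the hypothesis of Lemma 5(c) holds. In $[t,t')$, every action other than $\mathsf H$ reduces $|s|$, with two possible exceptions: one $\mathsf M$ at $s=1$, and one final $\mathsf P$ at $s=-1$. These two leave $|s|$ unchanged. So there are at most $2t$ actions other than $\mathsf H$, and each lowers $w$ by at most $1$. Each $\mathsf H$ raises $w$ by $2$ and requires $w<w^*\le t-1$. Hence there are at most $2t$ plays of $\mathsf H$, and $t'\le5t$.

By Lemma 5(c), we have $s=0$ at some stage $t''\in[t',3t']$. Each $\mathsf H$ raises $w-u$ by $1$, so Lemma 5(a) gives a departure by stage $3t''$. □

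*Proof of Theorem 4.* All constants in $O(\cdot)$ below are absolute. By Lemma 6, there is a departure with $u\ge4w^*$ at a stage $O(w^*)$.

At any such departure $w\ge u$. By Lemma 5(c), it is followed by an alternating block and an arrival with $w^*-2<w\le2w^*$. After the arrival, $s=0$ and $w<u$. By Lemma 5(a), action $\mathsf H$ is then repeated until the next departure, at which $w-u\in\{0,1\}$.

Let $\theta_1<\theta_2<\cdots$ be the stages at which $\mathsf J$ is played, starting with that next departure. Departures and arrivals alternate, and $\theta_1=O(w^*)$ by Lemma 6. Put $g_k=\theta_{k+1}-\theta_k$ and $U_k=u_{\theta_k}$.

One of the stages $\theta_k,\theta_{k+1}$ is an arrival and the other is a departure. Let $\bar w$ be the value of $w$ at the arrival, and let $e\in\{0,1\}$ be the value of $w-u$ at the departure. Adding up the last two rows of (7) gives, in either order,
$$g_k=U_k+2+e-\bar w,\qquad U_{k+1}=U_k+g_k+1 .$$
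Consequently
$$U_k-2w^*\le g_k\le U_k. \tag{9}$$
Since $U_k\ge4w^*$, it follows that $g_{k+1}>g_k$ and $U_{k+1}\ge3U_k/2$. Thus $\mathsf J$ is played infinitely often, with unbounded gaps. This proves (i).

The number $J_t$ of plays of $\mathsf J$ before stage $t$ is $O(w^*+\ln t)$, and $u_t=t-1+J_t$. The last row of (7) shows that $\mathsf H$ has been played exactly $(w_t+t-1-2J_t)/3$ times. For $t\ge\theta_1$ we have $0\le w_t\le u_t+1$. Moreover, $w_t\le2w^*$ at arrivals and $w_t\ge u_t$ at departures. This proves (ii).

For (iii), note that (9) gives $\theta_{k+1}=2\theta_k+O(w^*+\ln\theta_k)$, and that $w^*=o(T)$. For large $T$, take the largest $k$ with $\theta_{k+1}\le T$. Then $T<\theta_{k+2}=4\theta_k+o(T)$. So both $\theta_k$ and $g_k$ are at least $T/4-o(T)$, and in particular $g_k>\theta_1$.

No earlier gap between consecutive plays of $\mathsf J$ therefore has length $g_k$. If $T_s+p\le\theta_k$, the actions on $[\theta_k,\theta_{k+1}]$ would also have appeared $p$ stages earlier. Hence $T_s+p>\theta_k$. □

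Padding (7) with zero rows and copies of its last column, and using Theorem 2, we obtain the following classification.

**Corollary 7.** *Every rational $n\times m$ game has an eventually periodic system at all sufficiently small rates if and only if $\min(n,m)\le3$.*

**Remark.** Player X has the unique optimal strategy $(\frac12,\frac12,0,0)$, which strictly dominates row 3. The weight of row 3 decays exponentially, yet it decides when each run of $\mathsf H$ ends. Deleting this row restores periodicity, by Theorem 2. The geometric growth of the runs resembles Shapley's example for fictitious play in a game that is not zero-sum [13].

**Example 5.1.** For $\eta=1/4$, with ties broken as in (1), the play begins
$$\mathsf{H\,J\,HM\,J}\ \mathsf H^3\,\mathsf J\ (\mathsf{MP})^3\mathsf{M\,J}\ \mathsf H^{16}\,\mathsf J\ (\mathsf{MP})^{17}\mathsf{M\,J}\ \mathsf H^{72}\,\mathsf J\cdots.$$
Action $\mathsf J$ is taken at stages $2,5,9,17,34,70,143,\dots$

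## 6 Undecidability of Periodicity

In this section the number of columns is unrestricted.

**Theorem 8.**

*(i) Fix a computable $\eta>0$. It is undecidable whether the system of a given rational matrix with four rows is eventually periodic.*

*(ii) From a Turing machine one can compute an integer matrix with five rows and a rational $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, the system is eventually periodic if and only if the machine halts on the empty tape.*

*(iii) For every computable $g:\mathbb N\to\mathbb N$, there is an integer matrix with six rows such that, for all sufficiently small $\eta$, the system is eventually periodic but only with $T_s\ge g(\lfloor1/\eta\rfloor)$.*

By Theorem 2(i), the number four in (i) is optimal.

We use machines with $k\ge2$ counters. Each instruction tests one counter for zero. Depending on the outcome, it adds a vector in $\{-1,0,1\}^k$ to the counters and names the next instruction. Counters never become negative. The input is placed in counter $k$, and the other counters start at zero. The halting instruction changes nothing and leads to itself.

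Call a machine *normal* if, in every run that does not halt, some counter is unbounded and is zero infinitely often.

**Proposition 9.** *Given a normal machine with $k$ counters and a number $d\in\{2,3\}$, one can compute an integer matrix $A_0$ with $d+k$ rows, an integer vector $\pi\ge0$, and a rational $\eta_0\in(0,1)$, such that $\pi=0$ if $d=3$ and the following holds. Let*
$$0<\eta\le\eta_0,\qquad|\varepsilon-\eta|\le\eta^2,\qquad A=A_0-\frac\varepsilon d\,\mathbf 1\pi^T.$$
*Then there is an integer $N\ge1/\eta$ such that the system of $A$ is eventually periodic if and only if the machine halts on input $N$. If it halts after $\tau$ steps, then $T_s\ge\tau$.*

The first $d$ rows will store the current instruction, and the last $k$ rows will store the counters. The first rows create payoff differences of order $\eta$. A zero test compares the weight of a counter row with such a difference. At stage 1 the counter rows are far too heavy for this, so the play begins with a loop that lowers their weights.

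### 6.1 Construction of the game

Put $b=(1,\dots,1,3)\in\mathbb Z^k$. We turn the machine into a program with instructions $1,\dots,r$. Instruction $i$ tests counter $\kappa(i)$. It takes transition $2i-1$ on the answer "zero" and transition $2i$ on the answer "positive". Transition $j$ has an increment $g_j\in\mathbb Z^k$ and a next instruction $\nu(j)$.

Instruction 1 is the new initial loop. It has $\kappa(1)=1$ and
$$g_1=2b,\quad\nu(1)=1,\qquad g_2=-b-2\cdot\mathbf 1,$$
and $\nu(2)$ is the first instruction of the machine.

The instructions of the machine are kept. Except at the halting instruction, each of their transitions is followed by three auxiliary instructions, which repeat its increment regardless of their own tests. So each update of the machine is applied four times. Note that $g_j\le\mathbf 1$ coordinatewise for all $j\ge2$.

**Lemma 10.** *For $d\in\{2,3\}$, one can compute vectors $s_1,\dots,s_r,v_1,\dots,v_{2r}\in\mathbb Z^d$ with coordinate sum zero, integers $p_j,p_j'\ge0$ with $p_1=p_1'=0$, and an integer $\gamma>0$, such that the numbers*
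$$\phi_{ij}=-\langle s_i,v_j\rangle-p_j,\qquad\psi_{jl}=\langle v_j,v_l\rangle-p_l'$$
*satisfy:*

*(a) $\langle s_i,v_j\rangle<0<\langle v_j,v_l\rangle$ for all $i,j,l$;*

*(b) $\phi_{i,2i}-\gamma=\phi_{i,2i-1}>\max(0,\phi_{ij})$ for $j\notin\{2i-1,2i\}$;*

*(c) $\psi_{jj}>\max(0,\psi_{jl})$ for $l\ne j$.*

*For $d=3$, all $p_j$ and $p_j'$ are zero.*

*Proof.* For $d=2$, take
$$v_j=j(1,-1),\quad s_i=-(8i-1)(1,-1),\quad p_j=4(j^2-1),\quad p'_j=j^2-1 .$$
Then $\phi_{ij}=c_i-4(j-2i+\frac14)^2$ with $c_i$ independent of $j$, and $\phi_{i,2i-1}\ge\phi_{i1}>0$. Also $\psi_{jl}=j^2+1-(l-j)^2$. All claims follow, with $\gamma=2$.

For $d=3$, consider the circle $\{v:\langle v,\mathbf 1\rangle=0,\ |v|^2=2\}$. It contains $(1,-1,0)$, so its rational points are dense. Choose rational points $v_1,\dots,v_{2r}$ in this order on an arc shorter than a quarter of the circle. Their inner products are positive, and (c) follows from the Cauchy–Schwarz inequality.

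The function $j\mapsto\langle v_j,v_{2i-1}+v_{2i}\rangle$ is maximal exactly at $2i-1$ and $2i$. Put
$$s_i=-\lambda_i\big(v_{2i-1}+(1+\xi)v_{2i}\big).$$
For small rational $\xi>0$ and any $\lambda_i>0$, the number $\phi_{i,2i}$ is strictly largest and $\phi_{i,2i-1}$ is strictly second. Choose the rational number $\lambda_i$ so that their difference is $1$. Finally, multiply all the vectors by a common denominator. □

Let $\chi_{2i-1}=0$ and $\chi_{2i}=e_{\kappa(i)}$, and let $K$ be a large integer. Each column $c$ of $A_0$ has an upper part $a_c\in\mathbb Z^d$ and a lower part $b_c\in\mathbb Z^k$. The columns are as follows, where $1\le i\le r$ and $j\in\{2i-1,2i\}$.

| Column $c$ | $a_c$ | $b_c$ | $\pi_c$ |
|---|---|---|---|
| start $\mathsf S$ | $s_1$ | $Kb$ | $0$ |
| query $\mathsf Q_j$ | $Kv_j$ | $K(b-\chi_j)$ | $Kp_j$ |
| return $\mathsf R_j$ | $-Kv_j+s_{\nu(j)}-s_i$ | $K(g_j-b+\chi_j)$ | $K^2p'_j$ |

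The column $\mathsf S$ is listed first. It sets up the initial state, a device also used for fictitious play in [1]. The table gives two facts:
$$\mathsf Q_j+\mathsf R_j=(s_{\nu(j)}-s_i,\ Kg_j), \tag{10}$$
$$b_c\le Kb\ \text{ for all }c,\qquad b_c=Kb\ \text{ and }\ \pi_c=0\ \text{ for }c=\mathsf S,\mathsf Q_1,\mathsf R_1. \tag{11}$$

### 6.2 Proof of the simulation

Let $(s,u)\in\mathbb Z^d\times\mathbb Z^k$ be the sum of the columns of $A_0$ played so far. It differs from $L_t$ by a multiple of $\mathbf 1$, so it determines the best response. Put
$$\beta_l=e^{-\eta u_l},\qquad u^*=\frac1\eta\ln\frac1{\gamma\eta}.$$
Call $u$ *light* if $\beta_l\le2\gamma\eta$ for all $l$.

**Lemma 11.** *If $K$ is large and $\eta$ is sufficiently small in terms of $K$, the following hold.*

*(a) Let $s=s_i$. Suppose that $u$ is light, or that $i=1$ and $u_1=\min_lu_l$. Then Y plays $\mathsf Q_{2i-1}$ or $\mathsf Q_{2i}$. It plays the former if $u_{\kappa(i)}\le u^*-K/2$, and the latter if $u_{\kappa(i)}\ge u^*+K/2$.*

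*(b) Let $s=s_i+Kv_j$ with $j\in\{2i-1,2i\}$. If $u$ is light or $j=1$, then Y plays $\mathsf R_j$.*

*Proof.* Constants in $O(\cdot)$ are independent of $K$, while those in $O_K(\cdot)$ may depend on it. Up to a positive factor, the payoff of column $c$ is $V_c=V_c^++V_c^-$, where
$$V_c^+=\sum_{l\le d}\Big(a_{c,l}-\frac{\varepsilon\pi_c}d\Big)e^{-\eta s_l},\qquad V_c^-=\sum_{l\le k}\Big(b_{c,l}-\frac{\varepsilon\pi_c}d\Big)\beta_l .$$
In the first sum, $s_l$ denotes a coordinate of $s$. Since $a_c$ has coordinate sum zero, Taylor's formula gives, at the finitely many values of $s$ in the lemma,
$$V_c^+=\eta\,\Phi_c+O_K(\eta^2),\qquad\Phi_c=-\langle a_c,s\rangle-\pi_c .$$

(a) At $s=s_i$ we have $\Phi_{\mathsf Q_j}=K\phi_{ij}$. By Lemma 10(a), all other columns have $\Phi_c\le O(1)$. By Lemma 10(b), for large $K$,
$$\Phi_{\mathsf Q_{2i-1}}\ge\Phi_c+1\qquad\text{for all }c\notin\{\mathsf Q_{2i-1},\mathsf Q_{2i}\}.$$
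If $i=1$, then $\mathsf Q_1$ also maximizes $V^-$, by (11). If $u$ is light, then $\mathsf Q_{2i-1}$ maximizes $V^-$ up to $O_K(\eta^2)$, since its lower part is $Kb$. So for small $\eta$, one of the two query columns is played.

These two columns of $A$ are $K$ times vectors independent of $K$. Hence, writing $\beta=\beta_{\kappa(i)}$,
$$\frac{V_{\mathsf Q_{2i}}-V_{\mathsf Q_{2i-1}}}K=\gamma\eta-\beta+O\big(\eta^2+\eta\max_l\beta_l\big).$$
Under either hypothesis, the error has absolute value at most $C\eta(\gamma\eta+\beta)$, with $C>0$ independent of $K$. Now
$$\frac\beta{\gamma\eta}=e^{-\eta(u_{\kappa(i)}-u^*)},\qquad\frac{1+C\eta}{1-C\eta}<e^{3C\eta}\quad\text{when }C\eta\le\tfrac12 .$$
So the payoff difference has the sign of $u_{\kappa(i)}-u^*$ whenever $|u_{\kappa(i)}-u^*|\ge3C$. It suffices to take $K\ge6C$.

(b) At $s=s_i+Kv_j$ we have $\Phi_{\mathsf R_l}=K^2\psi_{jl}+O(K)$. By Lemma 10(a), all other columns have $\Phi_c\le O(K)$. By Lemma 10(c), for large $K$ the number $\Phi_{\mathsf R_j}$ exceeds all the others by at least $c_0K^2$, with $c_0>0$ independent of $K$.

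If $j=1$, then $\mathsf R_1$ also maximizes $V^-$, by (11). If $u$ is light, then $V_c^-=O(K\eta)+O_K(\eta^2)$ for every $c$. In both cases $\mathsf R_j$ is played when $K$ is large and $\eta$ is small. □

*Proof of Proposition 9.* At stage 1 the payoffs are proportional to the column sums. By (11) and the rule for ties, Y plays $\mathsf S$.

After $l$ further rounds $\mathsf Q_1\mathsf R_1$, the state is $(s_1,(2l+1)Kb)$. By Lemma 11, such rounds continue until $\mathsf Q_2$ is played. This happens after a finite number $N$ of rounds, and $N\ge1$ for small $\eta$. The last two tests give
$$(2N-1)K<u^*+K/2,\qquad(2N+1)K>u^*-K/2 .$$
In particular, $N\ge1/\eta$ for small $\eta$. With $u^0=(2N-2)K$, these inequalities become
$$u^0<u^*-K/2,\qquad u^0+4K>u^*+K/2. \tag{12}$$
Take $\eta$ so small that $e^{7K\eta/2}\le2$. Then every $u\ge u^0\mathbf 1$ is light.

Query columns never decrease a coordinate of $u$. So $\mathsf Q_2$ is followed by $\mathsf R_2$, and by (10) the state becomes
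$$\big(s_{\nu(2)},\ 2NKb-2K\mathbf 1\big)=\big(s_{\nu(2)},\ u^0\mathbf 1+4KNe_k\big).$$

We claim that from now on the play visits the state $(s_i,\ u^0\mathbf 1+4Kz)$ for each successive configuration of the machine on input $N$. Here $i$ is the instruction and $z$ is the vector of counters. The claim holds for the initial configuration.

At such a state, (12) and Lemma 11(a) show that the test is answered correctly. Lemma 11(b) and (10) then carry out the corresponding transition. The three auxiliary instructions repeat its increment, whichever answers they receive. Throughout these rounds $u\ge u^0\mathbf 1$, because the old and the new counters are nonnegative. So Lemma 11 applies at every stage, and the claim follows by induction.

If the machine halts after $\tau$ steps, the play repeats one pair of columns of the halting instruction forever. Neither column is played before that instruction is reached, so $T_s\ge\tau$.

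If the machine does not halt, some coordinate of $u$ is unbounded and equals $u^0$ infinitely often. Under an eventually periodic action sequence, each coordinate would be a linear function of $t$ plus a bounded term. So the system is not eventually periodic.

All constants above come from finitely many explicit inner products and Taylor remainders. Hence $K$ and $\eta_0$ are computable. □

*Proof of Theorem 8.* We use two facts from Minsky [11, Chapters 11 and 14]. First, counter machines effectively simulate Turing machines and compute all computable functions. Second, counters $z_1,z_2,\dots$ can be simulated with two counters. The first holds $2^{z_1}3^{z_2}\cdots$, and each step is performed by emptying it into the second and moving the result back.

Given a Turing machine, take a counter machine that simulates it on the empty tape. Add a counter that is incremented before every step, and pass to two counters. Precede the result by instructions that erase the input and set the first counter to $1$. In a run that does not halt, the first counter is unbounded and is emptied infinitely often. So the machine is normal. On every input, it halts if and only if the Turing machine does.

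Proposition 9 with $k=2$ and $d=3$ now gives (ii).

For (i), take $k=d=2$. Compute a rational $\lambda>0$ with $\lambda\eta\le\eta_0$, and a rational $\varepsilon$ with $|\varepsilon-\lambda\eta|\le(\lambda\eta)^2$. The rational matrix $\lambda A$ at rate $\eta$ produces the same play as $A$ at rate $\lambda\eta$. This reduces the halting problem to eventual periodicity.

For (iii), we may assume that $g$ is nondecreasing. Take a counter machine that halts on every input $N$, after at least $g(N)$ steps. With three counters, first convert $N$ into $2^N$ by repeated doubling, and then run the two-counter simulation of this machine. The result always halts, so it is normal. Apply Proposition 9 with $k=d=3$. □

## 7 Conclusion and Future Work

Eventual periodicity of the myopic actions against Hedge at small rates holds for all rational games of a given size exactly when one player has at most three actions. With four actions each, a small integer game has no cycle, and the time-averaged strategy of the responder does not converge. With four actions for Hedge and arbitrarily many for the responder, no algorithm recognizes the rational games that cycle at a given computable rate.

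Three questions remain. Theorem 2 gives no bound on the transient, and we do not know whether the $o(T)$ bound of [6] holds in all the games it covers. We do not know whether Theorem 2(ii) holds at every rate. Finally, the four-row matrices in Theorem 8(i) depend on the rate. It is open whether four rows, instead of five, suffice for a reduction that works at all small rates at once.
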